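\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Was}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Uniform Inference in GMM with Partially Missing Data:\\ A Sharp Threshold for the Number of Moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{FM} test a parameter value in a moment model with unrestricted missingness by bootstrapping the minimum of a sample support function. They establish size control at and near a fixed distribution, for a fixed number $d$ of moments and under a sharp-minimum condition. We drop that condition and bound the size in finite samples, over all null distributions, allowing an offset to the critical value that vanishes relative to the bound on the moment function. The resulting test is uniformly valid if and only if $d=o(n)$ and its bandwidth is of larger order than $n^{-1/2}$. If $d$ is proportional to $n$, its size tends to one. Under a variance condition and slower growth of $d$, the test is uniformly valid with no offset. The support function process need not be tight in these regimes. Our proof shows that its minimum is nevertheless close to minus the distance from a sample mean to a nonrandom convex set.

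\medskip
\noindent\textbf{Keywords:} missing data, partial identification, many moments, uniform inference

\medskip
\noindent\textbf{JEL codes:} C12, C14, C15
\end{abstract}

\section{Introduction}

When data can be missing for any reason, moment conditions usually identify a set of parameter values rather than a point \citep{Manski}. One way to shrink this set without restricting the missingness is to use more moments, obtained from more instruments, more interactions or more periods of a panel. It is therefore useful to know how many moments a method of inference can bear, and whether its level can be trusted for all distributions of the data.

\citet{FM}, henceforth FM, propose a test for this setting. Their statistic is the minimum, over the unit ball, of the sample support function of the set of moment predictions. Their critical value comes from the bootstrap of \citet{FS} and depends on a bandwidth $\varepsilon_n$. Their main results on inference, Theorems 3 and 4, give asymptotic size control at a fixed distribution and along local paths through it. The number $d$ of moments is fixed, and the population support function must grow linearly away from its minimizers. This sharp-minimum condition already fails when the set of moment predictions is a disc with the origin on its boundary.

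We determine exactly when this bootstrap is uniformly valid. Suppose that the moment function is bounded in norm by $M$, and move the critical value by $\eta M$. For every $n$, every $d$ and every null distribution, we show that the rejection probability at nominal level $\alpha$ is at most
\[
\alpha+C\sqrt{\rho/\eta}+C\exp\Big(-\frac{n\varepsilon_n^2}{256M^2}\Big),
\qquad
\rho=\Big\{\frac dn\log\Big(e+\frac nd\Big)\Big\}^{1/4},
\]
where $C$ is universal. Hence a vanishing $\eta$ gives uniform validity when $d=o(n)$ and $\sqrt n\,\varepsilon_n/M\to\infty$. We prove that both conditions are necessary. We also show that the unmodified test is uniformly valid under a variance condition, with $d$ growing polynomially, and we give a power bound that does not depend on $d$.

Uniformly valid tests for a continuum of inequalities are known. The closest results are those of \citet{AS}, which \citet{FP} apply to support functions in regressions with missing covariates and countably many moments with summable weights. \citet{Loh} and \citet{BLM} obtain uniform validity for bootstraps based on the numerical delta method of \citet{HL}. An offset to the critical value is standard in this literature. All of these results rest on an approximation of the whole empirical process by a tight Gaussian process. In our setting the supremum of that process can diverge like $\sqrt d$ (Remark~\ref{rem:feldman}), so they do not apply. \citet{CCK} allow a finite number of inequalities whose logarithm is a small power of $n$. A net of the sphere has exponentially many points, so that route confines $d$ to a small power of $n$. \citet{FSeo} and \citet{FSST} test whether a high-dimensional parameter lies in a known cone, whereas here the convex set is itself estimated. We know of no earlier result that reaches $d=o(n)$ in this problem or shows that this range cannot be enlarged.

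Our proof borrows from stochastic convex optimization. \citet{GJN} and \citet{CLY} exploit the fact that a random convex function is the sum of an affine part and a nonnegative remainder. To control the remainder we replace a minimizer by a draw from a regularized Gibbs measure. This device comes from differential privacy \citep{BST,GLL}. We combine it with leave-one-out arguments in the style of \citet{BE} and \citet{FV}, and with the principle that small nonnegative losses have small estimation errors \citep{SST}. Our contribution is to turn these tools into an expansion of the minimum value with error $o(n^{-1/2})$ whenever $d=o(n)$, and to derive the behavior of the bootstrap from it.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:approx} approximates the test statistic. Section~\ref{sec:inference} contains the results on size and power. Section~\ref{sec:extension} treats other patterns of missingness, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

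\section{Setup and the null hypothesis}\label{sec:setup}

A vector $Z_1$ is always observed, and a vector $Z_2$ is observed only when $S=1$. The indicator $S$ may depend on $(Z_1,Z_2)$ in any way. The observed vector is $W=(S,Z_1',SZ_2')'$, and the parameter satisfies $\E[\phi(Z_1,Z_2,\theta)]=0$, where $\phi$ takes values in $\R^d$. We fix a hypothesized value $\theta_0$ and write $\phi(z_1,z_2)$ for $\phi(z_1,z_2,\theta_0)$. Throughout, $\B$ is the closed Euclidean unit ball of $\R^d$, and $C$ is a universal constant that may change between appearances.

\begin{assumption}\label{a:model}
The observations $W_1,\dots,W_n$ are i.i.d.\ with law $P$. The vector $(Z_1,Z_2)$ takes values in a known product $\mathcal Z_1\times\mathcal Z_2$ of compact subsets of Euclidean spaces. On this set $\phi$ is continuous and $\|\phi\|\le M$.
\end{assumption}

FM make the same support and continuity assumptions, and these imply that a finite $M>0$ exists. We allow $d$, $M$, $\phi$, the supports and $P$ to change with $n$.

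Let $N$ be the set of values of $\E[\phi(Z_1,Z_2)]$ over all laws of $(S,Z_1,Z_2)$ that respect the supports and induce $P$. By Propositions 1 and 2 of FM, $N$ is compact and convex, with support function $\psi(u)=\E\,h(W,u)$, where
\[
h(W,u)=S\,u'\phi(Z_1,Z_2)+(1-S)\max_{z_2\in\mathcal Z_2}u'\phi(Z_1,z_2).
\]
The value $\theta_0$ belongs to the identified set exactly when
\[
H_0:\quad 0\in N
\]
holds. The statistic of FM is
\[
\hat T=\sqrt n\min_{u\in\B}\hat\psi(u),\qquad \hat\psi(u)=\frac1n\sum_{i=1}^nh(W_i,u).
\]
We start from the following form of the representation of $N$ by selections \citep{BMM}.

\begin{proposition}[decomposition under the null]\label{prop:decomp}
Suppose Assumption~\ref{a:model} and $H_0$ hold. There is a function $\xi(W)$ with $\|\xi(W)\|\le M$ and $\E\,\xi(W)=0$ such that, almost surely,
\[
g(W,u)=h(W,u)-u'\xi(W)
\]
is nonnegative, convex, positively homogeneous and $2M$-Lipschitz in $u$. Moreover, $\E\,g(W,u)=\psi(u)$.
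\end{proposition}

\begin{proof}
Appendix~\ref{app:decomp}.
\end{proof}

The function $\xi$ is unknown and need not be unique. We fix one choice, which is used only in the analysis, and put
\[
X=\frac1{\sqrt n}\sum_{i=1}^n\xi(W_i),\qquad \bar g(u)=\frac1n\sum_{i=1}^ng(W_i,u),\qquad \Sigma=\Var\xi(W).
\]
Then
\begin{equation}\label{eq:decomp}
\sqrt n\,\hat\psi(u)=u'X+\sqrt n\,\bar g(u),\qquad -\|X\|\le\hat T\le0 .
\end{equation}
Since $\E\|X\|^2\le M^2$, the statistic is at most of order $M$ under the null, in every dimension.

\begin{example}\label{ex:additive}
Let $\phi(z_1,z_2,\theta)=z_1+z_2-\theta$, so that $\theta$ is the mean of a vector with a partly missing additive component. Take $\theta_0=0$. Suppose that $\E Z_1=0$, that $Z_2=0\in\mathcal Z_2$, and that $S$ is independent of $Z_1$ with $P(S=0)=m \in (0,1)$. We may take $\xi=Z_1$ and $g(W,u)=(1-S)\max_{z_2\in\mathcal Z_2}u'z_2$.

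Assumption 6 of FM requires, under the null, that $\psi(u)\ge c\dist(u,U)$ on $\B$ for some $c>0$, where $U=\{u\in\B:\psi(u)=0\}$. Let $d\ge2$ and let $\mathcal Z_2$ be the unit ball centered at $-e_1$. Then $\psi(u)=m(\|u\|-u_1)$. At $u=(\cos t,\sin t,0,\dots,0)'$ with small $t>0$, we have $\psi(u)=m(1-\cos t)$ and $\dist(u,U)=\sin t$. So that assumption fails.
\end{example}

\section{Approximation of the statistic}\label{sec:approx}

Define
\[
\Lambda(x)=\min_{u\in\B}\{u'x+\sqrt n\,\psi(u)\}=-\dist(-x,\sqrt n\,N),
\qquad
\rho=\Big\{\frac dn\log\Big(e+\frac nd\Big)\Big\}^{1/4}.
\]
The function $\Lambda$ is nonrandom, concave and $1$-Lipschitz, and $\Lambda(0)=0$ under $H_0$. We have $\rho\ge(d/n)^{1/4}$, and $\rho\to0$ if and only if $d/n\to0$.

\begin{theorem}[reduction to a sample mean]\label{thm:linear}
Under Assumption~\ref{a:model} and $H_0$, for all $n$ and $d$,
\[
\E\,|\hat T-\Lambda(X)|\le CM\rho .
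\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:linear}.
\end{proof}

Thus, as far as the statistic is concerned, the estimated set of moment predictions is a translate of the true set. Nothing is assumed about the boundary of $N$.

Write $\Was(V_1,V_2)$ for the Wasserstein distance, that is, the supremum of $|\E f(V_1)-\E f(V_2)|$ over $1$-Lipschitz functions $f$. Let $G\sim\Nor(0,\Sigma)$ be independent of everything else.

\begin{corollary}[Gaussian approximation]\label{cor:gauss}
Under Assumption~\ref{a:model} and $H_0$, $\Was(\hat T,\Lambda(G))\le CM\rho$.
\end{corollary}

\begin{proof}
Appendix~\ref{app:gauss}.
\end{proof}

\begin{remark}\label{rem:feldman}
The process $\sqrt n(\hat\psi-\psi)$ need not be bounded in probability in this range. We adapt a construction of \citet{Feldman}. For large $d\le n$, take unit vectors $v_1,\dots,v_k\in\R^{d-1}$ with pairwise inner products at most $1/2$ and with $\log k$ of order $d$. Let $S,Z_{11},\dots,Z_{1k}$ be independent fair coins with values in $\{0,1\}$. Let $\mathcal Z_2=\{0,\dots,k\}$ and $Z_2=0$, and set $\phi(z_1,0)=0$ and $\phi(z_1,j)=z_{1j}(v_j',-1/2)'$. At $u_j=(v_j',1)'/\sqrt2$ we have $h(W,u_j)=(1-S)Z_{1j}/\sqrt8$. Hence $\max_j\sqrt n|\hat\psi(u_j)-\psi(u_j)|$ is of order $\sqrt d$, while $M$ is bounded.
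\end{remark}

\begin{remark}
The exponent $1/4$ in Theorem~\ref{thm:linear} cannot be raised. In Example~\ref{ex:additive}, take $d=1$, $Z_1=\pm1$, $\mathcal Z_2=[-1,1]$ and $m=n^{-1/2}$. Let $\hat m$ be the share of units with $S_i=0$. Then $\hat T=-(|X|-\sqrt n\,\hat m)^+$ and $\Lambda(X)=-(|X|-1)^+$. The variable $n^{1/4}(\sqrt n\,\hat m-1)$ is independent of $X$ and asymptotically standard normal, so the error is of order $n^{-1/4}$.
\end{remark}

\section{Inference}\label{sec:inference}

Let $P^*$ and $\E^*$ denote probability and expectation given the data. The test has a level $\alpha\in(0,1)$, a bandwidth $\varepsilon_n>0$ and an offset $\eta\ge0$.
\begin{enumerate}
\item Form the set $\hat U=\{u\in\B:\hat\psi(u)\le\min_{\B}\hat\psi+\varepsilon_n\}$.
\item Let $\hat\psi^*$ be the analog of $\hat\psi$ in a sample of size $n$ drawn with replacement, and put
\[
\hat T^*=\min_{u\in\hat U}\sqrt n\{\hat\psi^*(u)-\hat\psi(u)\}.
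\]
\item Put $\hat c_\alpha=\inf\{x:P^*(\hat T^*\le x)\ge\alpha\}$.
\item Reject when $\hat T<\hat c_\alpha-\eta M$.
\end{enumerate}
With $\eta=0$ this is the test studied in Theorems 3 and 4 of FM. Some offset is unavoidable if size is to be controlled over all bounded distributions.

\setcounter{example}{0}
\begin{example}[continued]
Let $d=1$ and $\mathcal Z_2=\{0\}$, and let $Z_1$ be a centered Bernoulli variable with success probability $n^{-2}$. With probability tending to one, every $Z_{1i}$ equals $-n^{-2}$. In that case $\hat T<0=\hat c_\alpha$, and the test with $\eta=0$ rejects a true null.
\end{example}

Our main result shows that a small offset is enough.

\begin{theorem}[test validity, finite samples]\label{thm:size}
Suppose Assumption~\ref{a:model} and $H_0$ hold. For all $n$, $d$, $\alpha\in(0,1)$, $\varepsilon_n>0$ and $\eta\in(0,1]$,
\[
P\big(\hat T<\hat c_\alpha-\eta M\big)\le\alpha+C\sqrt{\rho/\eta}+C\exp\Big(-\frac{n\varepsilon_n^2}{256M^2}\Big).
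\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:size}.
\end{proof}

If $M$ bounds $\phi$ for all $\theta$, the same expression bounds the probability that the confidence region obtained by inverting the test misses any given point of the identified set. The dimensions of $\theta$, $Z_1$ and $Z_2$ play no role.

The next theorem shows that the resulting conditions on $d$ and $\varepsilon_n$ are exact. By scaling we may take $M=1$. Given sequences $d_n$, $\varepsilon_n$ and $\eta_n$, let $\mathrm{Size}_n$ be the supremum of $P(\hat T<\hat c_\alpha-\eta_n)$ over all supports, moment functions and laws that satisfy Assumption~\ref{a:model} and $H_0$ with $d=d_n$ and $M=1$.

\begin{theorem}[test validity, necessary and sufficient conditions]\label{thm:sharp}
Let $\alpha\in(0,1/2)$, $d_n\ge2$, $0<\varepsilon_n\to0$ and $0\le\eta_n\to0$.
\begin{enumerate}
\item[(i)] If $d_n/n\to0$, $\sqrt n\,\varepsilon_n\to\infty$ and $\eta_n/\rho\to\infty$, then $\mathrm{Size}_n\to\alpha$.
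\item[(ii)] If $d_n/n\not\to0$, then $\limsup_n\mathrm{Size}_n=1$.
\item[(iii)] If $\sqrt n\,\varepsilon_n\not\to\infty$, then $\limsup_n\mathrm{Size}_n>\alpha$.
\end{enumerate}
Consequently, some vanishing offset makes the test uniformly valid if and only if $d_n=o(n)$ and $\sqrt n\,\varepsilon_n\to\infty$. In that case $\eta_n=\sqrt\rho$ does so.
\end{theorem}

\begin{proof}
Appendix~\ref{app:sharp}.
\end{proof}

The models used for (ii) and (iii) have data missing completely at random, and they satisfy the sharp-minimum condition with $c=1/2$. So that condition neither is needed for validity nor prevents failure. Note also that Assumption 7 of FM asks $\varepsilon_n$ to dominate $\sup_\B|\hat\psi-\psi|$. By Remark~\ref{rem:feldman}, this can exceed what is needed by a factor $\sqrt d$.

We now remove the offset. This matters when the moments have a common scale, because $M$ is then of order $\sqrt d$ times that scale, and $\eta M$ may exceed the standard deviation of $\hat T$. The following assumption excludes the degenerate behavior seen in Example~\ref{ex:additive}. It involves a number $\sigma_n\in(0,1]$.

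\begin{assumption}[one nondegenerate direction]\label{a:variance}
At least one of the following holds.
\begin{enumerate}
\item[(a)] $\psi(u)\ge\varepsilon_n/2$ for every unit vector $u$.
\item[(b)] Some $u_0\in\B$ satisfies $\psi(u_0)\le\varepsilon_n/2$ and $\Var h(W,u_0)\ge\sigma_n^2M^2$.
\end{enumerate}
\end{assumption}

Since $\Var h(W,u)\ge P(S=1)\,u'\Var(\phi\mid S=1)u$, it suffices that the smallest eigenvalue of $P(S=1)\Var(\phi\mid S=1)$ be at least $\sigma_n^2M^2$. This condition concerns only the complete cases.

\begin{theorem}[test validity, no offset]\label{thm:nooffset}
Let $\alpha\in(0,1/2)$, $\sqrt n\,\varepsilon_n/M\to\infty$ and $d^3\log n=o(n\sigma_n^4)$. Then
\[
\limsup_{n\to\infty}\ \sup\,P\big(\hat T<\hat c_\alpha\big)\le\alpha,
\]
where the supremum is over all models that satisfy Assumptions~\ref{a:model} and~\ref{a:variance} and $H_0$.
\end{theorem}

\begin{proof}
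Appendix~\ref{app:nooffset}.
\end{proof}

\begin{remark}
Consider a fixed model, with $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$. If $U=\{0\}$, then (a) holds for large $n$. If the limit law of $\hat T$ is not a point mass, then some $u_0\in U$ has $\Var h(W,u_0)>0$, and (b) holds with constant $\sigma_n$. Both statements persist along the local paths of FM, on which $\psi$ moves by $O(n^{-1/2})$ and the variances converge. In these cases, for $\alpha<1/2$, Theorem~\ref{thm:nooffset} contains their Theorems 3 and 4 and dispenses with sharp minima. In the remaining case the origin is a boundary point of $N$ and the limit law is a point mass. We cover that case only with an offset.
\end{remark}

Finally, the test has power in every dimension.

\begin{proposition}[dimension-free power]\label{prop:power}
Suppose Assumption~\ref{a:model} holds and $\beta\in(0,1)$. The test rejects with probability at least $1-\beta$ whenever
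\[
\dist(0,N)>\varepsilon_n+\frac{M}{\sqrt n}\big(\eta+\alpha^{-1/2}+\beta^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
Appendix~\ref{app:power}.
\end{proof}

Since $\sqrt n\,\varepsilon_n/M$ may diverge arbitrarily slowly, a uniformly valid version of the test detects violations of any prescribed order larger than $M/\sqrt n$, for every $d=o(n)$.

\section{Extension to arbitrary missingness patterns}\label{sec:extension}

FM extend their identification result to monotone attrition. Our results on inference do not need monotonicity. Let a latent vector $Z$ take values in a compact set, on which $\phi$ is continuous and bounded in norm by $M$. Suppose that the observation $W$ confines $Z$ to a nonempty compact set $D(W)$ that depends measurably on $W$. This covers units that leave a panel and return, item nonresponse, and interval data. Put $h(W,u)=\max_{z\in D(W)}u'\phi(z)$, and let $N$ be the compact convex set with support function $\E\,h(W,u)$. The null now states that some law of $(W,Z)$ with $W\sim P$ and $Z\in D(W)$ satisfies $\E\,\phi(Z)=0$.

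\begin{proposition}\label{prop:extension}
With these definitions and i.i.d.\ observations, Theorems~\ref{thm:linear}--\ref{thm:nooffset}, Corollary~\ref{cor:gauss} and Proposition~\ref{prop:power} remain true.
\end{proposition}

\begin{proof}
Appendix~\ref{app:decomp}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The support function bootstrap of Franguridi and Moon does not require sharp minima, a fixed number of moments, or a uniform central limit theorem for the support function. Up to a vanishing offset, it controls size over all bounded models exactly when the number of moments is $o(n)$ and the bandwidth dominates $n^{-1/2}$.

Two questions remain open. We do not know the largest range of $d$ in which the offset can be dropped, and we do not claim that the range in Theorem~\ref{thm:nooffset} is the best possible. Our negative results concern this particular test, so another data-driven calibration might remain accurate when $d$ is proportional to $n$.

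\appendix
\section*{Appendices}

Dividing $\phi$ and $\varepsilon_n$ by $2M$ does not change the test. In Appendices~\ref{app:linear}, \ref{app:gauss}, \ref{app:size} and~\ref{app:nooffset} we therefore take $M=1/2$, so that $g(W,\cdot)$ is $1$-Lipschitz and takes values in $[0,1]$ on $\B$. We write $\kappa=\sqrt n\,\varepsilon_n$, and $\nu f$ for the integral of $f$ under a measure $\nu$. We use two known concentration inequalities.

First, let $\mathcal G$ be the class of probability measures on $\B$ with Lebesgue density proportional to $\exp\{-d\|u\|^2/2-H(u)\}$ for some continuous convex function $H$. For every $\nu\in\mathcal G$, every $1$-Lipschitz $f$ and every $\lambda\in\R$,
\begin{equation}\label{eq:herbst}
\nu\,e^{\lambda(f-\nu f)}\le e^{\lambda^2/(2d)} .
\end{equation}
This follows from the logarithmic Sobolev inequality for strongly log-concave measures \citep[Section 3]{BL} and Herbst's argument \citep[Section 5.1]{Ledoux}.

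Second, if $\chi_1,\dots,\chi_n$ are independent mean-zero vectors with $\|\chi_i\|\le1$, then for all $t>0$ \citep[Theorem 3.5]{Pinelis},
\begin{equation}\label{eq:pinelis}
P\Big(\Big\|n^{-1/2}\sum_i\chi_i\Big\|\ge t\Big)\le2e^{-t^2/2}.
\end{equation}

\section{Proofs of Propositions~\ref{prop:decomp} and~\ref{prop:extension}}\label{app:decomp}

Under $H_0$ there is a joint law of the observed and latent variables that is compatible with $P$ and has $\E\,\phi=0$. Under that law put $\xi(W)=\E[\phi\mid W]$. Then $\E\,\xi=0$ and $\|\xi\|\le M$. For each $u$ we have $u'\phi\le h(W,u)$, and hence $u'\xi(W)\le h(W,u)$ almost surely. By continuity in $u$, this holds for all $u$ outside a single null set. The function $h(W,\cdot)$ is the support function of a subset of the ball of radius $M$. It is therefore convex, positively homogeneous and $M$-Lipschitz, which gives the remaining properties of $g$.

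This argument applies without change in the setting of Section~\ref{sec:extension}. The bounds proved below use only its conclusion and the fact that $h(W,\cdot)$ is such a support function. The examples in Appendix~\ref{app:sharp} belong to the more general setting as well. This proves Proposition~\ref{prop:extension}. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

The first lemma is a standard bound for Gibbs measures \citep{KV,dKL}.

\begin{lemma}\label{lem:gibbs}
Let $F$ be continuous and convex on $\B$, and let $\nu\in\mathcal G$ have density proportional to $\exp\{-d\|u\|^2/2-(d/\rho)F(u)\}$. Then $\nu F\le\min_\B F+2\rho$.
\end{lemma}

\begin{proof}
Let $H(u)=d\|u\|^2/2+(d/\rho)F(u)$, let $u_0$ minimize $H$ on $\B$, and put $H_0=H-H(u_0)$. For $s\in(0,1]$, convexity gives $H_0(u_0+s(u-u_0))\le sH_0(u)$. A change of variables then gives
\[
\int_\B e^{-H_0}\ge s^d\int_\B e^{-sH_0}.
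\]
Equality holds at $s=1$, so the right side has a nonnegative derivative there. This says that $\nu H_0\le d$. Hence $(d/\rho)\nu F\le\nu H\le H(u_0)+d\le(d/\rho)\min_\B F+3d/2$.
\end{proof}

The second lemma shows that one observation has a small \emph{relative} effect on the Gibbs average of a nonnegative Lipschitz function.

\begin{lemma}\label{lem:tilt}
There are universal constants $C_1$ and $\rho_0\in(0,1)$, with $C_1\rho_0\le1/2$, such that the following holds when $\rho\le\rho_0$. Let $\nu\in\mathcal G$, let $f$ be $2$-Lipschitz, and let $\tilde\nu$ be the probability measure whose density with respect to $\nu$ is proportional to $\exp\{-(d/\rho)f/\sqrt n\}$. If $g$ is nonnegative and $1$-Lipschitz and $a=1+\sqrt n\,g$, then
\[
|\tilde\nu a-\nu a|\le C_1\rho\,\nu a .
\]
In particular, $\nu a/2\le\tilde\nu a\le2\nu a$.
\end{lemma}

\begin{proof}
Put
\[
Y=-\tfrac12\sqrt d\,(f-\nu f),\qquad t=\frac2\rho\sqrt{\frac dn},\qquad \ell=\sqrt{2\log(e+n/d)} .
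\]
Then $\ell\ge1$ and $t\ell=2\sqrt2\,\rho$, which we may assume to be at most one. By \eqref{eq:herbst}, $\nu e^{\lambda Y}\le e^{\lambda^2/2}$ for all $\lambda$. The density of $\tilde\nu$ with respect to $\nu$ is $r=e^{tY-b}$, where $b=\log\nu e^{tY}\in[0,t^2/2]$. Therefore
\[
|r-1|\le t(|Y|+1)e^{t|Y|+1}.
\]
It follows that $|r-1|\le Ct\ell$ on $\{|Y|\le\ell\}$, and that $\|r-1\|_{L^4(\nu)}\le Ct$. From \eqref{eq:herbst} we also have $\|g-\nu g\|_{L^4(\nu)}\le C/\sqrt d$ and $\nu(|Y|>\ell)\le2e^{-\ell^2/2}\le2d/n$. Since $g\ge0$, we have $\nu|g-\nu g|\le2\nu g$.

Now $\tilde\nu g-\nu g=\nu[(g-\nu g)(r-1)]$. Split the integral according to whether $|Y|\le\ell$, and apply H\"older's inequality with exponents $(4,4,2)$ on $\{|Y|>\ell\}$. This gives
\[
|\tilde\nu g-\nu g|\le Ct\ell\,\nu g+C\,\frac{t}{\sqrt d}\sqrt{\frac dn}\le C_1\rho\,(\nu g+n^{-1/2}).
\]
Multiply by $\sqrt n$, and decrease $\rho_0$ if necessary so that $C_1\rho_0\le1/2$.
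\end{proof}

The third lemma is stated abstractly because we apply it both to the sample and to the bootstrap sample.

\begin{lemma}\label{lem:key}
Let $(\xi_i,g_i)$, $i\le n$, be i.i.d. Suppose that $\E\,\xi_i=0$ and $\|\xi_i\|\le1$, and that $g_i$ is a nonnegative, convex, $1$-Lipschitz function on $\B$ with $g_i(0)=0$. Put $\gamma=\E\,g_1$, $X=n^{-1/2}\sum_i\xi_i$, and
\[
\hat L(u)=u'X+n^{-1/2}\sum_ig_i(u),\qquad L(u)=u'X+\sqrt n\,\gamma(u).
\]
There are a random point $\hat u\in\B$ and a random variable $R\ge0$ with $\E R\le C\rho$ such that
\[
\big|\min_\B\hat L-\min_\B L\big|\le R,\qquad \max\{\hat L(\hat u),L(\hat u)\}\le\min_\B L+R .
\]
\end{lemma}

\begin{proof}
Both minima lie in $[-\|X\|,0]$. If $\rho>\rho_0$, we can thus take $\hat u=0$ and $R=\|X\|$. Assume $\rho\le\rho_0$, which forces $n\ge2$.

Let $F$ be either $\hat L$ or $L$. Then $F=n^{-1/2}\sum_if_i$, where $f_i(u)$ is $u'\xi_i+g_i(u)$ or $u'\xi_i+\gamma(u)$, respectively. Each $f_i$ is convex and $2$-Lipschitz and depends only on observation $i$. Let $\nu$ be the measure of Lemma~\ref{lem:gibbs}. Define $\nu_i$ in the same way with $f_i$ deleted from the sum, and $\nu_{ij}$ with $f_i$ and $f_j$ deleted. All these measures belong to $\mathcal G$. Put
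\[
a_i=1+\sqrt n\,g_i,\qquad a=1+\sqrt n\,\gamma .
\]
For every realization of the data, Lemma~\ref{lem:tilt} applies to each of these functions, both when passing from $\nu_{ij}$ to $\nu_i$ and when passing from $\nu_i$ to $\nu$.

\medskip\noindent
\textbf{Step 1: $\E(\nu_{12}a)^2\le C$ and $\E\,\nu_1a\le C$.}

\noindent
Since $F(0)=0$, Lemma~\ref{lem:gibbs} gives $\nu F\le2$. If $F=L$, this implies $\nu_{12}a\le4\nu a\le4(3+\|X\|)$, and the first bound follows. If $F=\hat L$, it implies $n^{-1}\sum_i\nu a_i\le3+\|X\|$. Given observations $3,\dots,n$, the variables $\nu_{12}a_1$ and $\nu_{12}a_2$ are independent with mean $\nu_{12}a$. By Lemma~\ref{lem:tilt} and exchangeability,
\[
\E(\nu_{12}a)^2=\E[\nu_{12}a_1\cdot\nu_{12}a_2]\le16\,\E[\nu a_1\cdot\nu a_2]\le32\,\E\Big(\frac1n\sum_i\nu a_i\Big)^2\le C .
\]
In both cases the second bound follows from $\nu_1a\le2\nu_{12}a$.

\medskip\noindent
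\textbf{Step 2: $\E|\nu(\hat L-L)|\le C\rho$.}

\noindent
We have $\hat L-L=n^{-1}\sum_i(a_i-a)$. Put $A_i=\nu_i(a_i-a)$. By Lemma~\ref{lem:tilt} and Step 1,
\begin{equation}\label{eq:loo}
\E|\nu(a_i-a)-A_i|\le C_1\rho\,\E\,\nu_i(a_i+a)=2C_1\rho\,\E\,\nu_ia\le C\rho .
\end{equation}
Given all observations but the $i$th, $A_i$ is $\nu_ia_i$ minus its conditional mean. Since $0\le a_i\le1+\sqrt n$,
\[
\E A_i^2\le\E(\nu_ia_i)^2\le(1+\sqrt n)\,\E\,\nu_ia\le C\sqrt n .
\]
For $i\ne j$, put $A_{ij}=\nu_{ij}(a_i-a)$. This variable does not depend on observation $j$, while $A_j$ and $A_{ji}$ have mean zero given all observations but the $j$th. Hence $\E A_{ij}A_j=\E A_{ij}A_{ji}=0$, and by symmetry $\E A_iA_{ji}=0$. Using Lemma~\ref{lem:tilt}, conditional independence and Step 1, we obtain
\begin{align*}
\E A_iA_j&=\E(A_i-A_{ij})(A_j-A_{ji})\\
&\le C_1^2\rho^2\,\E[\nu_{ij}(a_i+a)\cdot\nu_{ij}(a_j+a)]
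=4C_1^2\rho^2\,\E(\nu_{ij}a)^2\le C\rho^2 .
\end{align*}
Thus $\E(n^{-1}\sum_iA_i)^2\le C(n^{-1/2}+\rho^2)\le C\rho^2$. Together with \eqref{eq:loo}, this proves the claim.

\medskip\noindent
\textbf{Step 3: construction of $\hat u$ and $R$.}

\noindent
Write $\hat\nu$ and $\nu^\circ$ for the measure $\nu$ when $F=\hat L$ and $F=L$, respectively. Put $\hat D=|\hat\nu(\hat L-L)|$ and $D^\circ=|\nu^\circ(\hat L-L)|$. Lemma~\ref{lem:gibbs} gives
\[
\min_\B\hat L\le\nu^\circ\hat L\le\min_\B L+2\rho+D^\circ,
\qquad
\min_\B L\le\hat\nu L\le\min_\B\hat L+2\rho+\hat D .
\]
Let $\hat u$ be the mean of $\hat\nu$. By Jensen's inequality, $\hat L(\hat u)\le\hat\nu\hat L\le\min_\B\hat L+2\rho$ and $L(\hat u)\le\hat\nu L$. Both conclusions therefore hold with $R=4\rho+\hat D+D^\circ$, and $\E R\le C\rho$ by Step 2.
\end{proof}

Apply Lemma~\ref{lem:key} with $\xi_i=\xi(W_i)$ and $g_i=g(W_i,\cdot)$. Then $\gamma=\psi$, $\min_\B\hat L=\hat T$ and $\min_\B L=\Lambda(X)$, which proves Theorem~\ref{thm:linear}. \qed

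\section{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

Since $\Lambda$ is $1$-Lipschitz, the corollary follows from Theorem~\ref{thm:linear} and part (a) of the next lemma. Bounds of this type are due to \citet{Zhai} and \citet{EMZ}. Theirs contain a power of $\log n$, which we cannot afford; see \citet{FSWW} for recent sharp bounds. We claim no novelty for the lemma, and include a proof along the lines of \citet{Zhai} for completeness.

\begin{lemma}\label{lem:clt}
Let $\xi_i$ be i.i.d.\ with mean zero, covariance $\Sigma$ and $\|\xi_i\|\le1$. Let $X=n^{-1/2}\sum_i\xi_i$ and $G\sim\Nor(0,\Sigma)$.
\begin{enumerate}
\item[(a)] $\Was(X,G)\le C\rho$.
\item[(b)] Suppose $\|\xi_i\|\le1/2$, and let $X^*=n^{-1/2}\sum_i(\xi_i^*-\bar\xi)$ be the bootstrap version of $X$. Let $\Was^*$ be the Wasserstein distance between $\Nor(0,\Sigma)$ and the law of $X^*$ given the data. Then $\E\,\Was^*\le C\rho$.
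\end{enumerate}
\end{lemma}

\begin{proof}
Both distances are at most $2$, so we may assume $d\le n$.

(a) Let $f$ be $1$-Lipschitz and, without loss of generality, smooth. Let $\zeta_i\sim\Nor(0,\Sigma)$ be independent. We compare $\E f(\sum_i\xi_i)$ with $\E f(\sum_i\zeta_i)$. Adding an independent $\Nor(0,4I)$ vector to each sum changes the difference by at most $4\sqrt d$. Now replace the $\xi_i$ by the $\zeta_i$ one at a time. At step $j$, after conditioning on the remaining $\xi_i$, we must compare the values of $\E f(x+Y+\chi)$ for $\chi=\xi_j$ and $\chi=\zeta_j$. Here $x$ is fixed, and $Y\sim\Nor(0,A)$ is independent of $\chi$, with $A=4I+(j-1)\Sigma$.

The likelihood ratio of $\Nor(v,A)$ to $\Nor(0,A)$ can be written as
\[
\exp(v'A^{-1}y-v'A^{-1}v/2)=1+v'A^{-1}y+r_v(y).
\]
A direct computation gives $\E\,r_v(Y)r_w(Y)=e^q-1-q$, where $q=v'A^{-1}w$. We have
\[
\E f(x+Y+\chi)-\E f(x+Y)=\int_0^1\E\big[\nabla f(x+Y)'\chi\,\{1+t\chi'A^{-1}Y+r_{t\chi}(Y)\}\big]\,dt .
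\]
The first two terms in braces contribute the same amount for both choices of $\chi$, because the first two moments agree. Let $\tilde\chi$ be an independent copy of $\chi$, and put $Q=\chi'A^{-1}\tilde\chi$. By the Cauchy--Schwarz inequality, the square of the contribution of the third term at $t$ is at most
\[
\E\big\|\E[\chi\,r_{t\chi}(Y)\mid Y]\big\|^2=\E\big[\chi'\tilde\chi\,(e^{t^2Q}-1-t^2Q)\big]\le\E\big[|\chi'\tilde\chi|\,Q^2e^{|Q|}\big].
\]
For both choices of $\chi$, $\E Q^2=b_j^2$, where $b_j^2=\tr\{(A^{-1}\Sigma)^2\}$. If $\chi=\xi_j$, then $|Q|\le1/4$, and the right side is at most $Cb_j^2$. If $\chi=\zeta_j$, then $2|Q|\le(\|\chi\|^2+\|\tilde\chi\|^2)/4$ and $\tr\Sigma\le1$, so $\E e^{2|Q|}\le2$ and $\E|\chi'\tilde\chi|^4\le C$. Also $\E Q^8\le Cb_j^8$, by the equivalence of moments for Gaussian polynomials of degree two. H\"older's inequality again gives the bound $Cb_j^2$. So step $j$ costs at most $Cb_j$.

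Each eigenvalue $\lambda$ of $\Sigma$ is at most one, so it contributes at most $\lambda^2/(1+j\lambda)^2\le\min\{j^{-2},\lambda/j\}$ to $b_j^2$. Hence $b_j\le\min\{\sqrt d/j,\,j^{-1/2}\}$ and $\sum_{j\le n}b_j\le\sqrt d\,\{2+\log(n/d)\}$. After rescaling,
\[
\Was(X,G)\le C\sqrt{d/n}\,\log(e+n/d)\le C\rho .
\]

(b) Put $\tilde\Sigma=n^{-1}\sum_i\xi_i\xi_i'$. By (a), applied given the data, the law of $X^*$ is within $C\rho$ of $\Nor(0,\tilde\Sigma-\bar\xi\bar\xi')$. That law is within $\|\bar\xi\|$ of $\Nor(0,\tilde\Sigma)$, which is within $\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\|_F$ of $\Nor(0,\Sigma)$.

The $\xi_i$ lie in the range of $\Sigma$, so we may work on that range and treat $\Sigma$ as invertible. Let $(\tilde\lambda_k,\tilde v_k)$ and $(\lambda_l,v_l)$ be orthonormal eigensystems of $\tilde\Sigma$ and $\Sigma$. Then
\[
\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\|_F^2=\sum_{k,l}\big(\tilde\lambda_k^{1/2}-\lambda_l^{1/2}\big)^2(\tilde v_k'v_l)^2
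\le\sum_{k,l}\frac{(\tilde\lambda_k-\lambda_l)^2}{\lambda_l}(\tilde v_k'v_l)^2
=\|(\tilde\Sigma-\Sigma)\Sigma^{-1/2}\|_F^2 .
\]
The right side has mean at most $n^{-1}\E[\|\xi_1\|^2\xi_1'\Sigma^{-1}\xi_1]\le d/n$. Since $\E\|\bar\xi\|\le n^{-1/2}$ and $\sqrt{d/n}\le\rho$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

Let $V_1,V_2$ be real random variables and let $\delta>0$. Integrating the function that equals one on $(-\infty,x]$, vanishes on $[x+\delta,\infty)$ and is linear in between gives
\begin{equation}\label{eq:ramp}
P(V_1\le x)\le P(V_2<x+\delta)+\Was(V_1,V_2)/\delta .
\end{equation}
In particular, by Corollary~\ref{cor:gauss},
\begin{equation}\label{eq:stat}
P(\hat T\le x)\le P(\Lambda(G)<x+\delta)+C\rho/\delta\qquad\text{for all }x .
\end{equation}
The next lemma is the corresponding bound for the critical value.

\begin{lemma}\label{lem:crit}
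Suppose Assumption~\ref{a:model} and $H_0$ hold with $M=1/2$. Let $\kappa\ge1$, $\delta\in(0,1]$ and $\beta\in(0,1-\alpha)$, and put $q=\inf\{x:P(\Lambda(G)\le x)\ge\alpha+\beta\}$. Then
\[
P(\hat c_\alpha>q+3\delta)\le\frac C\beta\Big(\frac\rho\delta+e^{-\kappa^2/32}\Big).
\]
\end{lemma}

\begin{proof}
Put $\hat\Lambda(x)=\min_{u\in\B}\{u'x+\sqrt n\,\bar g(u)\}$. This function is nonpositive and $1$-Lipschitz.

\medskip\noindent
\textbf{Step 1: a good direction in $\hat U$.}

\noindent
Given the data, apply Lemma~\ref{lem:key} to the pairs $(\xi(W_i^*)-\bar\xi,\ g(W_i^*,\cdot))$, where $W_i^*$ is the bootstrap sample. With $\bar g^*$ the bootstrap analog of $\bar g$, the two functions in that lemma are
\[
\hat L^*(u)=u'X^*+\sqrt n\,\bar g^*(u),\qquad L^*(u)=u'X^*+\sqrt n\,\bar g(u).
\]
We obtain $u^*\in\B$ and $R^*\ge0$, with $\E^*R^*\le C\rho$, such that
\[
\max\{\hat L^*(u^*),L^*(u^*)\}\le\hat\Lambda(X^*)+R^*\le R^* .
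\]
The bound on $L^*(u^*)$ gives $\sqrt n\,\bar g(u^*)\le\|X^*\|+R^*$. By \eqref{eq:decomp},
\[
\sqrt n\,\hat\psi(u^*)-\hat T\le2\|X\|+\|X^*\|+R^* .
\]
Hence $u^*\in\hat U$ on the event $\mathcal E=\{\max(\|X\|,\|X^*\|,R^*)\le\kappa/4\}$. Since $\bar g\ge0$, on this event
\begin{equation}\label{eq:Tstar}
\hat T^*\le\sqrt n\{\hat\psi^*(u^*)-\hat\psi(u^*)\}=\hat L^*(u^*)-\sqrt n\,\bar g(u^*)\le\hat\Lambda(X^*)+R^* .
\end{equation}
By \eqref{eq:pinelis} and Markov's inequality, $P(\mathcal E^c)\le4e^{-\kappa^2/32}+C\rho$.

\medskip\noindent
\textbf{Step 2: replacing $\hat\Lambda$ by $\Lambda$.}

\noindent
Fix $x$, and let $u_x$ attain the minimum that defines $\Lambda(x)$. Since $\Lambda(x)\le0$, we have $\psi(u_x)\le\|x\|/\sqrt n$. Moreover,
\[
\hat\Lambda(x)-\Lambda(x)\le\sqrt n\{\bar g(u_x)-\psi(u_x)\}.
\]
The right side has mean zero and variance at most $\E\,g(W,u_x)^2\le\psi(u_x)$. As $G$ is independent of the data,
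\[
\E\{\hat\Lambda(G)-\Lambda(G)\}^+\le n^{-1/4}\,\E\|G\|^{1/2}\le\rho .
\]

\noindent
\textbf{Step 3: the quantile.}

\noindent
By \eqref{eq:Tstar}, \eqref{eq:ramp} and Markov's inequality,
\begin{align*}
P^*(\hat T^*\le q+3\delta)&\ge P^*(\hat\Lambda(X^*)\le q+2\delta)-P^*(\mathcal E^c)-\E^*R^*/\delta,\\
P^*(\hat\Lambda(X^*)\le q+2\delta)&\ge P^*(\hat\Lambda(G)\le q+\delta)-\Was^*/\delta,\\
P^*(\hat\Lambda(G)\le q+\delta)&\ge P(\Lambda(G)\le q)-\E^*\{\hat\Lambda(G)-\Lambda(G)\}^+/\delta .
\end{align*}
So $P^*(\hat T^*\le q+3\delta)\ge\alpha+\beta-\Delta$, where $\Delta$ is the sum of the four subtracted terms. Steps 1 and 2 and Lemma~\ref{lem:clt}(b) give $\E\Delta\le C(\rho/\delta+e^{-\kappa^2/32})$. If $\Delta\le\beta$, then $\hat c_\alpha\le q+3\delta$. Markov's inequality applied to $\Delta$ finishes the proof.
\end{proof}

To prove the theorem, put $\delta=\eta/8$, so that $\eta M=4\delta$, and put $\beta=(\rho/\eta+e^{-\kappa^2/32})^{1/2}$. We claim that the rejection probability is at most $\alpha+C\beta$. This is trivial if $\kappa<1$ or $\beta\ge1-\alpha$. Otherwise, by \eqref{eq:stat} and Lemma~\ref{lem:crit},
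\begin{align*}
P(\hat T<\hat c_\alpha-4\delta)&\le P(\hat T<q-\delta)+P(\hat c_\alpha>q+3\delta)\\
&\le P(\Lambda(G)<q)+C\beta^2+C\beta\le\alpha+C\beta ,
\end{align*}
because $P(\Lambda(G)<q)\le\alpha+\beta$. Finally, $\beta\le\sqrt{\rho/\eta}+e^{-\kappa^2/64}$, and $\kappa=\sqrt n\,\varepsilon_n/(2M)$ in the original units. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Under the conditions of (i), Theorem~\ref{thm:size} gives $\limsup_n\mathrm{Size}_n\le\alpha$. It remains to prove three lower bounds.

We use Example~\ref{ex:additive} in dimension $k\le d_n$, with $m=1/2$, $\|Z_1\|\le\sqrt2$ and $\mathcal Z_2=\{z\in\R^k:z\ge0,\ \|z\|\le1\}$. Appending $d_n-k$ moments that vanish identically changes neither $\hat T$ nor $\hat T^*$. We have $\|\phi\|\le3$, and dividing $\phi$ by $3$ amounts to multiplying $\varepsilon_n$ and $\eta_n$ by $3$. This does not affect the hypotheses, so we ignore the normalization. Stochastic orders refer to the joint law of the data and the bootstrap sample.

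\medskip\noindent
\textbf{Step 1: the two statistics.}

\noindent
Write $u=u^+-u^-$ for the coordinatewise decomposition, and let $\hat m$ and $\hat m^*$ be the shares of units with $S=0$ in the sample and in the bootstrap sample. Then $\psi(u)=\|u^+\|/2$ and $\hat\psi(u)=u'X/\sqrt n+\hat m\|u^+\|$. Choosing $u$ proportional to $-X^+$ shows that
\begin{equation}\label{eq:exT}
\hat T\le-\|X^+\| .
\end{equation}
Every $u\in\hat U$ satisfies $\hat\psi(u)\le\varepsilon_n$. Hence
\begin{equation}\label{eq:exU}
\max_{u\in\hat U}u'X\le\sqrt n\,\varepsilon_n,\qquad
\max_{u\in\hat U}\|u^+\|\le\frac{\varepsilon_n+\|X\|/\sqrt n}{\hat m}=o_p(1).
\end{equation}
We have $\sqrt n\{\hat\psi^*(u)-\hat\psi(u)\}=u'X^*+\sqrt n(\hat m^*-\hat m)\|u^+\|$, and both $\|X^*\|$ and $\sqrt n(\hat m^*-\hat m)$ are $O_p(1)$. Therefore
\begin{equation}\label{eq:exTstar}
\hat T^*\ge-\max_{u\in\hat U}(u^-)'X^*-o_p(1)\ge-\|(X^*)^+\|-o_p(1).
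\end{equation}

\noindent
\textbf{Step 2: the lower bound in (i).}

\noindent
Let $k=2$, and let the coordinates of $Z_1$ be independent random signs. Then $X$ converges in law to $G\sim\Nor(0,I_2)$, and so does $X^*$ given the data, in probability. Let $z=\Phi^{-1}(1-\alpha)>0$, and let $q$ solve $P(\|G^+\|>q)=\alpha$. The law of $\|G^+\|$ has a positive density on $(0,\infty)$, and $q>z$. By \eqref{eq:exTstar}, $\hat c_\alpha\ge-q-o_p(1)$. By \eqref{eq:exT}, the test rejects on $\{\|X^+\|>q\}$ outside an event of vanishing probability. Hence $\liminf_n\mathrm{Size}_n\ge\alpha$.

\medskip\noindent
\textbf{Step 3: proof of (iii).}

\noindent
Keep the design of Step 2, and pass to a subsequence on which $\sqrt n\,\varepsilon_n\le K$. Fix $z<q_1<q_2<q$. Choose $J$ so large that $b=(K+q+1)/J$ satisfies
\[
P(G_1^++b|G_2|\ge q_1)<\alpha .
\]
The event $\mathcal D=\{q_2<X_1<q,\ X_2<-J\}$ has a positive limiting probability and is disjoint from $\{\|X^+\|>q\}$. On $\mathcal D$, \eqref{eq:exU} gives $K\ge u'X\ge Ju_2^--q-o_p(1)$ uniformly over $u\in\hat U$. Thus, outside an event of vanishing probability, $u_2^-\le b$ for all $u\in\hat U$. The first inequality in \eqref{eq:exTstar} then gives
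\[
\hat T^*\ge-(X_1^*)^+-b|X_2^*|-o_p(1).
\]
Consequently, on $\mathcal D$ and outside an event of vanishing probability, $\hat c_\alpha\ge-q_1$ while $\hat T<-q_2$, and the test rejects. Combined with Step 2, this shows that the rejection probability along the subsequence is at least $\alpha+\lim_n P(\mathcal D)-o(1)$.

\medskip\noindent
\textbf{Step 4: proof of (ii).}

\noindent
Pass to a subsequence on which $d_n\ge n/l$ for some positive integer $l$. For $\lambda\ge0$, let $Y_\lambda$ be Poisson with mean $\lambda$, and put
\[
\tau(\lambda)=\E\big[(Y_\lambda-\lambda)|Y_\lambda-\lambda|\big],\qquad \bar\tau(\lambda)=\E\,\tau(Y_\lambda).
\]
Since $|\tau(j)|\le j$, the function $\bar\tau(\lambda)=e^{-\lambda}\sum_j\tau(j)\lambda^j/j!$ is entire. In the series that defines $\tau(\lambda)$, the terms with $Y_\lambda\ne l+1$ sum to a function that is analytic on $(l,l+2)$. The remaining term is a positive analytic function times $(l+1-\lambda)|l+1-\lambda|$, which is not twice differentiable at $l+1$. So there is a $\lambda\in(l,l+2)$ with $\tau(\lambda)\ne\bar\tau(\lambda)$. Fix it, and let $s\in\{-1,1\}$ be the sign of $\tau(\lambda)-\bar\tau(\lambda)$.

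Take $k=\lfloor n/\lambda\rfloor\le d_n$ and $Z_1=s(e_I-k^{-1}\mathbf 1)$, where $I$ is uniform on $\{1,\dots,k\}$. Let $n_j$ and $n_j^*$ count the units with $I=j$ in the sample and in the bootstrap sample. Then
\[
\|X^+\|^2=\frac1n\sum_{j\le k}\big[\{s(n_j-n/k)\}^+\big]^2,\qquad
\|(X^*)^+\|^2=\frac1n\sum_{j\le k}\big[\{s(n_j^*-n_j)\}^+\big]^2 .
\]
The pairs $(n_j,n_j^*)$ are exchangeable, and each of their moments is bounded in $n$. By the Poisson limit for multinomial counts, any two of them converge jointly to independent copies of $(Y_\lambda,Y^*)$, where $Y^*$ is conditionally Poisson with mean $Y_\lambda$. Therefore the means of the two sums converge and their variances tend to zero. Now $\{(sx)^+\}^2=(x^2+sx|x|)/2$ and $\E(Y_\lambda-\lambda)^2=\E(Y^*-Y_\lambda)^2=\lambda$. It follows that
\[
\|X^+\|^2\to_p\frac12+\frac{s\,\tau(\lambda)}{2\lambda}=:A^2,\qquad
\|(X^*)^+\|^2\to_p\frac12+\frac{s\,\bar\tau(\lambda)}{2\lambda}=:\bar A^2 ,
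\]
where $A>\bar A\ge0$ by the choice of $s$. By \eqref{eq:exT} and \eqref{eq:exTstar}, $\hat T\le-A+o_p(1)$ and $\hat c_\alpha\ge-\bar A-o_p(1)$. Since $\eta_n\to0$, the rejection probability tends to one. \qed

\section{Proof of Theorem~\ref{thm:nooffset}}\label{app:nooffset}

It suffices to consider a sequence of models that all satisfy part (a), or all satisfy part (b), of Assumption~\ref{a:variance}. The hypotheses imply $\kappa\to\infty$, $d\log n=o(\sqrt n)$, $n\sigma_n^2\to\infty$ and $\rho\sqrt d/\sigma_n\to0$.

\medskip\noindent
\textbf{Case (a).}
For a unit vector $u$, the variable $g(W,u)$ lies in $[0,1]$ and has mean $\psi(u)\ge\kappa/(2\sqrt n)$. The multiplicative Chernoff bound gives
\[
P\big(\bar g(u)\le\psi(u)/2\big)\le e^{-n\psi(u)/8}\le e^{-\kappa\sqrt n/16}.
\]
The unit sphere has an $n^{-1/2}$-net with at most $(3\sqrt n)^d$ points, and $\bar g$ is $1$-Lipschitz. By a union bound, with probability tending to one, $\sqrt n\,\bar g(u)\ge\kappa/4-1>\|X\|$ for all unit vectors $u$. By \eqref{eq:decomp} and homogeneity we then have $\hat T=0$. In that case $0\in\hat U$, so $\hat c_\alpha\le0$ and the test does not reject.

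\medskip\noindent
\textbf{Case (b).}
We first show that the critical value is not too close to zero. Let $v^2=\Var h(W,u_0)\ge\sigma_n^2/4$, and let $\hat v^2$ be its sample analog. Since $|h(W,u_0)-\psi(u_0)|\le1$ and $nv^2\to\infty$, Chebyshev's inequality gives $\hat v/v\to_p1$. Also $\sqrt n\,\hat\psi(u_0)-\hat T\le\kappa/2+O_p(1)$, so $u_0\in\hat U$ with probability tending to one. On that event, $\hat T^*\le\sqrt n\{\hat\psi^*(u_0)-\hat\psi(u_0)\}$.

Let $z=\Phi^{-1}(1-\alpha)>0$. On the same event the Berry--Esseen theorem, applied given the data, yields
\[
P^*(\hat T^*\le-zv/2)\ge\Phi\Big(-\frac{zv}{2\hat v}\Big)-\frac C{\hat v\sqrt n}.
\]
The right side tends in probability to $\Phi(-z/2)>\alpha$. Hence $P(\hat c_\alpha\le-b)\to1$, where $b=z\sigma_n/4$.

Fix $\beta\in(0,1-\alpha)$ and let $q$ be as in Lemma~\ref{lem:crit}. Put $\delta=(\rho\sigma_n/\sqrt d)^{1/2}$, so that $\rho/\delta\to0$ and $\delta\sqrt d/b\to0$. Put $x=\min\{q+3\delta,-b\}$ and $y=-x-\delta$. Then $y\ge b/2$ for large $n$. By Lemma~\ref{lem:crit}, $P(\hat c_\alpha\le x)\to1$, and so \eqref{eq:stat} gives
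\[
P(\hat T<\hat c_\alpha)\le P(\Lambda(G)<-y)+o(1).
\]

Let $r=1+4\delta/y$. Since $\Lambda$ is concave and $\Lambda(0)=0$, we have $\Lambda(rG)\le r\Lambda(G)$. Thus $\Lambda(G)<-y$ implies $\Lambda(rG)<-y-4\delta=x-3\delta\le q$. The Kullback--Leibler divergence of the law of $rG$ from that of $G$ equals
\[
\tfrac12\operatorname{rank}(\Sigma)\,(r^2-1-2\log r)\le d(r-1)^2 .
\]
By Pinsker's inequality, the total variation distance between the two laws is at most $\sqrt d\,(r-1)\le8\delta\sqrt d/b\to0$. Therefore
\[
P(\Lambda(G)<-y)\le P(\Lambda(G)<q)+o(1)\le\alpha+\beta+o(1).
\]
Letting $\beta\downarrow0$ proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:power}}\label{app:power}

Let $K_i$ be the compact convex set with support function $h(W_i,\cdot)$. Then $\hat\psi$ is the support function of the Minkowski average $n^{-1}\sum_iK_i$. Choose $x_i\in K_i$ whose average $\bar x$ is the point of that set nearest to the origin, so that $\min_\B\hat\psi=-\|\bar x\|$. Let $\bar x^*$ be the average of the $x_i$ over the resampled indices. For every $u\in\hat U$,
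\[
\hat\psi^*(u)\ge u'\bar x^*\ge-\|\bar x\|-\|\bar x^*-\bar x\|,\qquad \hat\psi(u)\le-\|\bar x\|+\varepsilon_n .
\]
Hence $\hat T^*\ge-\sqrt n\,\varepsilon_n-\sqrt n\|\bar x^*-\bar x\|$. Since $n\,\E^*\|\bar x^*-\bar x\|^2\le M^2$, Chebyshev's inequality gives
\[
\hat c_\alpha\ge-\sqrt n\,\varepsilon_n-M\alpha^{-1/2}
\]
for every sample.

Let $u_0\in\B$ satisfy $\psi(u_0)=-\dist(0,N)$. By Chebyshev's inequality again, with probability at least $1-\beta$,
\[
\hat T\le\sqrt n\,\hat\psi(u_0)\le-\sqrt n\dist(0,N)+M\beta^{-1/2}.
\]
Under the stated separation, the last two displays imply $\hat T<\hat c_\alpha-\eta M$. \qed

\end{document}
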